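# Sharp limits on variance and bias in regression on quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous label of a quantum state can be predicted by the expectation of an observable trained to balance squared bias against variance. For labels uniform on an interval of length $L$ and a ratio $k\leqslant1$ of the two weights, the optimal observable is known to be biased and to have average variance at most $kL^2/12$. In this work, we sharpen both statements. We show that for every $k>0$ the average variance is at most $kL^2/48$. For $d$-dimensional states, this value is attained if and only if $k\geqslant(2-2\cos\frac\pi d)/(1+2\cos\frac\pi d)$. Below this threshold it remains the worst case up to the factor $1-d^{-2}$. We also prove that the smallest possible root-mean-square bias is of order $L/[d(2+kd)]$, and find the exact constants in the two asymptotic regimes. Finally, we give attainable bounds on both quantities in terms of the quantum Fisher information.

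## I. INTRODUCTION

Many tasks of quantum machine learning ask for a real number attached to a quantum state, such as a noise strength, a coupling in its parent Hamiltonian, or the amount of its entanglement. If this label is read out as an expectation value, the quality of the prediction depends on the bias and on the variance of the measured observable. Kardashin, Balkybek, Palyulin, and Antipin [1] studied the regression method that minimizes a weighted sum of the two. For classical data, such a variance penalty was proposed by Kreplin and Roth [2].

The main theoretical result of Ref. [1] concerns the optimal observable for labels uniform on an interval of length $L$. Let $k$ be the weight of the squared bias divided by the weight of the variance. If $k\leqslant1$, the average variance is at most $kL^2/12$, and for no finite $k$ can the bias vanish identically. The first statement does not cover $k>1$, where most simulations of Ref. [1] are run. The second is not quantitative. Neither involves the dimension $d$ of the system.

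In this work, we ask how large the variance and how small the bias can be for given $k$ and $d$. We find (i) the sharp bound $kL^2/48$ on the variance, with the exact range of $k$ and $d$ in which it is attained; (ii) the order of the smallest bias for all $k$ and $d$, with sharp asymptotic constants; and (iii) sharp bounds for families of finite Fisher information. The constant $1/48$ is elementary, and most of the work goes into the dependence on $d$.

The paper is organized as follows. Section II states the problem and rewrites it in terms of measurement outcomes. Section III describes related work. Section IV contains the theorems, Section V applies them to examples, and Section VI lists extensions and open questions. The longer proofs are in the Appendices.

## II. METHODS

### A. Problem statement

Let $\rho_\alpha$, $\alpha\in[a,b]$, be a measurable family of density operators on $\mathbb C^d$ with $d\geqslant2$. The label $\alpha$ is uniformly distributed, and we write
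$$L=b-a,\qquad \sigma^2=L^2/12 .$$
The symbol $\mathbb E$ denotes expectation, and $\|Z\|^2=\mathbb EZ^2$.

An observable $H$ gives the prediction $f=f(\alpha)=\operatorname{Tr}\rho_\alpha H$. Its root-mean-square bias $\beta$ and its average variance $V$ are defined by
$$\beta^2=\frac1L\int_a^b(f-\alpha)^2\,d\alpha,\qquad V=\frac1L\int_a^b\big(\operatorname{Tr}\rho_\alpha H^2-f^2\big)\,d\alpha. \tag{1}$$
Thus $LV$ is the total variance of Ref. [1]. For $k>0$, we call $H$ *optimal* if it minimizes
$$k\beta^2+V. \tag{2}$$

The cost (2) is a non-negative convex quadratic function of $H$, so a minimizer exists. Two minimizers differ by an operator $K$ on which the quadratic part of (2) vanishes. Then $K\rho_\alpha=0$ for almost all $\alpha$, so the two have the same $\beta$ and $V$.

We denote by $V_{\max}(d,k)$ the supremum of $V$, and by $\beta_{\min}(d,k)$ the infimum of $\beta$, over the optimal observables of all families on $\mathbb C^d$. In this notation, Sec. IV B of Ref. [1] states that
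$$V\leqslant\frac{kL^2}{12}\quad\text{for }k\leqslant1,\qquad\qquad\beta>0\quad\text{for all }k. \tag{3}$$

Applying the same affine map to $\alpha$ and $H$ preserves optimality. Unless stated otherwise, we center the labels so that $\mathbb E\alpha=0$.

### B. Measurement outcomes of the optimal observable

Let $H=\sum_{j=1}^dx_j|j\rangle\langle j|$. Draw $\alpha$, measure $\rho_\alpha$ in the basis $\{|j\rangle\}$, and call the outcome $J$. Given $\alpha$, it has probabilities $p_j(\alpha)=\langle j|\rho_\alpha|j\rangle$. With $X=x_J$ we have
$$f=\mathbb E[X|\alpha],\qquad V=\|X-f\|^2,\qquad\|X-\alpha\|^2=V+\beta^2 .$$

**Lemma 1.** *If $H$ is optimal, then*
$$\mathbb E\,[Z(X-f)]=k\,\mathbb E\,[Z(\alpha-f)]\quad\text{for every function }Z\text{ of }J. \tag{4}$$
*If all $\rho_\alpha$ are diagonal in the basis $\{|j\rangle\}$, then every diagonal observable satisfying (4) is optimal, and such an observable exists.*

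*Proof.* Half of the derivative of (2) in a Hermitian direction $K$ is
$$\mathbb E\big[\operatorname{Re}\operatorname{Tr}\rho_\alpha HK-\big(f+k(\alpha-f)\big)\operatorname{Tr}\rho_\alpha K\big]. \tag{5}$$
For diagonal $K$, this is the difference of the two sides of (4). If the states and $H$ are diagonal, the off-diagonal entries of $K$ do not contribute to (5). Then (4) makes the whole gradient vanish, and $H$ is optimal by convexity. A minimizer among the diagonal observables exists and satisfies (4). ∎

### C. Linear pairs

Suppose that $J$ takes at most $d$ values, and that a function $Y$ of $J$ satisfies
$$\mathbb E[Y|\alpha]=\alpha,\qquad\mathbb E[\alpha|J]=\lambda Y. \tag{6}$$
We call this a *linear pair* with $d$ outcomes and parameter $\lambda$. Computing $\mathbb E[\alpha Y]$ in two ways gives $\lambda=\sigma^2/\|Y\|^2$. Hence $\lambda$ is the squared correlation of $\alpha$ and $Y$. Since $Y\neq\alpha$, we have $0<\lambda<1$.

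For a linear pair, $X=uY$ satisfies (4) if $u(1-\lambda)=k\lambda(1-u)$. By Lemma 1, the optimal observable of the family $\rho_\alpha=\sum_jp_j(\alpha)|j\rangle\langle j|$ then has
$$\beta=(1-u)\sigma,\qquad V=ku(1-u)\sigma^2,\qquad u=\frac{k\lambda}{1-\lambda+k\lambda}. \tag{7}$$

## III. RELATION TO THE LITERATURE

The closest work is Ref. [1]. The stationarity condition (5) and the first identity in (8) below come from there. For $k=1$, the optimal observable is the Bayesian one of Personick [3]. Two later papers continue Ref. [1]. Kardashin and Antipin [4] study how the variance depends on the number of distinct eigenvalues for several classes of states. Balkybek *et al.* [5] optimize over linear combinations of fixed observables. We are not aware of an improvement of (3) in these or other works.

The cost (2) is a form of Tikhonov regularization. The factor $1/4$ in Lemma 2, and the source-condition argument at the end of Appendix D, are familiar from that theory [6].

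Our extremal families are related to scalar quantizers. Rounding a number to a neighboring grid point without changing its mean is the dual quantization of Pagès and Wilbertz [7]. Its relation to ordinary quantization and martingale couplings is studied in Ref. [8]. Lemma 3 interpolates between the known errors of these two kinds of quantization. Appendix D also uses the cube-root argument of Panter and Dite [9], and a density of the type that is extremal in moment-entropy inequalities [10].

Pairs with polynomial regressions in both directions appear in the theory of Lancaster probabilities [11], where the beta-binomial pair is a standard example. We have not found Proposition 1 in that literature. Its cosine grid is the extremal vector of the discrete Wirtinger inequality [12], and its proof starts from a weak duality argument of the kind used for martingale couplings. Theorem 3 combines Lemma 2 with the integration by parts behind the van Trees inequality [13]. Related optimal-bias bounds on the mean squared error are given in Ref. [14].

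## IV. THEORETICAL ARGUMENTS

In this Section, we first obtain two inequalities between the bias and the variance. One expresses optimality, and the other expresses finite dimension. We then bound each of the two quantities separately.

### A. Two relations between bias and variance

**Lemma 2.** *For every $k>0$, an optimal observable satisfies*
$$V=k\,\mathbb E[f(\alpha-f)]=k\left(\frac{\sigma^2}{4}-\Big\|f-\frac\alpha2\Big\|^2\right) \tag{8}$$
*and*
$$V\leqslant k\beta(\sigma-\beta). \tag{9}$$

*Proof.* Put $Z=X$ in (4) and complete the square to obtain (8). Next, $\mathbb E[f(\alpha-f)]=\mathbb E[\alpha(\alpha-f)]-\beta^2$, so the Cauchy–Schwarz inequality gives (9). ∎

**Lemma 3.** *For every observable on $\mathbb C^d$, optimal or not, and every $\mu\geqslant1$,*
$$V+\mu\beta^2\geqslant\Big(2-\frac1\mu\Big)\frac{\sigma^2}{d^2}. \tag{10}$$

The proof is in Appendix A.

### B. Upper bound on the total variance

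**Theorem 1.** *Let $d\geqslant2$ and $k>0$.*

*(i) The worst-case variance satisfies*
$$\Big(1-\frac1{d^2}\Big)\frac{kL^2}{48}\;\leqslant\;V_{\max}(d,k)\;\leqslant\;\frac{kL^2}{48}. \tag{11}$$

*(ii) The equality $V_{\max}(d,k)=kL^2/48$ holds if and only if*
$$k\;\geqslant\;k_d:=\frac{2-2\cos(\pi/d)}{1+2\cos(\pi/d)}. \tag{12}$$
*In this case the supremum is attained.*

*(iii) If $k<1$, then*
$$V_{\max}(d,k)\leqslant\frac{1-d^{-2}}{1-k}\cdot\frac{kL^2}{48}.$$
*Thus the lower bound in (11) is asymptotically exact as $k\to0$.*

The upper bound in (11) follows at once from (8). Equality requires $f=\alpha/2$, and then (4) says that $Y=2X$ forms a linear pair with $\lambda=1/(1+k)$. The threshold (12) therefore comes from the following statement.

**Proposition 1.** *A linear pair with $d$ outcomes and parameter $\lambda$ exists if and only if*
$$0<\lambda\leqslant\lambda_d:=\frac{1+2\cos(\pi/d)}{3}. \tag{13}$$

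We prove Proposition 1 in Appendix B and complete the proof of Theorem 1 in Appendix C.

### C. Lower bound on the bias

**Theorem 2.** *For all $d\geqslant2$ and $k>0$,*
$$\frac{2\sigma}{d(2+kd)}\;\leqslant\;\beta_{\min}(d,k)\;\leqslant\;\min\left\{\frac\sigma d,\ \frac{8\pi}{9}\,\frac{\sigma}{k(d-1)^2}\right\}. \tag{14}$$
*Moreover,*
$$\beta_{\min}\sim\frac\sigma d\quad\text{as }kd\to0,\qquad\qquad\beta_{\min}\sim\frac{8\pi}{9}\,\frac{\sigma}{kd^2}\quad\text{as }d\to\infty\text{ and }kd\to\infty. \tag{15}$$

Since $d\leqslant2(d-1)$, the two sides of (14) differ by a factor of at most $1+16\pi/9<7$.

*Proof of the lower bound in (14).* If $\beta=0$, then (9) gives $V=0$, which contradicts (10). If $\beta\geqslant\sigma/d$, the bound is immediate. Otherwise, take $\mu=\sigma/(d\beta)$ in (10) and combine it with (9):
$$k\sigma\beta\geqslant V\geqslant\frac{2\sigma}{d}\Big(\frac\sigma d-\beta\Big).$$
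Solving for $\beta$ gives the claim. ∎

The first relation in (15) follows from (14). The upper bound in (14) and the second relation in (15) are proved in Appendix D.

### D. Bounds in terms of the Fisher information

Suppose now that $\rho_\alpha$ is continuously differentiable on $(a,b)$, with quantum Fisher information $I_q(\rho_\alpha)$, and that
$$\gamma=\frac3{L^3}\int_a^b(\alpha-a)^2(b-\alpha)^2\,I_q(\rho_\alpha)\,d\alpha$$
is finite. We use the quantum Cramér–Rao inequality [15] in the form
$$f'(\alpha)^2\leqslant I_q(\rho_\alpha)\,\big(\operatorname{Tr}\rho_\alpha H^2-f^2\big).$$

**Theorem 3.** *The optimal observable satisfies*
$$\beta\geqslant\frac{\sigma}{1+k\gamma},\qquad\text{and, if }k\gamma\leqslant1,\qquad V\leqslant\frac{k^2\gamma\,\sigma^2}{(1+k\gamma)^2}. \tag{16}$$
*Both bounds are equalities for $\rho_\alpha=\operatorname{diag}(\alpha,1-\alpha)^{\otimes c}$ with $\alpha\in[0,1]$, for any number of copies $c$.*

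*Proof.* Let $W=(\alpha-a)(b-\alpha)/2$. For centered labels $W'=-\alpha$, and $\mathbb E[W^2I_q]=\gamma\sigma^2$. Integration by parts, followed by the Cramér–Rao and Cauchy–Schwarz inequalities, gives
$$\sigma(\sigma-\beta)\leqslant\mathbb E[\alpha f]=\mathbb E[Wf']\leqslant\sigma\sqrt{\gamma V}.$$
By (9), we have $\beta\leqslant\sigma$ and $(\sigma-\beta)^2\leqslant k\gamma\beta(\sigma-\beta)$. This proves the first bound. If $k\gamma\leqslant1$, then $\sigma/(1+k\gamma)\geqslant\sigma/2$. The right-hand side of (9) decreases for $\beta\geqslant\sigma/2$, so the second bound follows.

In the example, $I_q=c/[\alpha(1-\alpha)]$ and $\gamma=c/2$. Measure in the computational basis and let $N$ be the number of zeros. Then $\mathbb E[N/c\,|\alpha]=\alpha$ and $\mathbb E[\alpha|J]=(N+1)/(c+2)$. After centering, this is a linear pair with $\lambda=c/(c+2)=\gamma/(1+\gamma)$. Equation (7) gives equality in (16). ∎

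For a fixed smooth family, the variance therefore decays at least as fast as $k^2$ when $k\to0$. Since $\gamma$ is additive over copies, processing $c$ copies of such a family leaves a bias of at least $\sigma/(1+kc\gamma)$.

## V. RESULTS

Here we evaluate the bounds in the settings of Ref. [1].

### A. Systems of $n$ qubits

For $d=2^n$, the threshold (12) takes the following values.

| $n$ | 1 | 2 | 3 | 4 | large |
|---|---|---|---|---|---|
| $k_d$ | $2$ | $3\sqrt2-4\approx0.243$ | $\approx0.0535$ | $\approx0.0130$ | $\sim\frac{\pi^2}{3}\,4^{-n}$ |

At fixed $k$, Theorem 2 shows that the smallest bias over all encodings of the label into $n$ qubits is asymptotic to $\frac{4\pi}{9\sqrt3}\,4^{-n}L/k$.

### B. Bayesian approach

Setting $k=1$ covers the Bayesian observable for the flat prior. Its average variance is at most $L^2/48$. Since $k_2=2$ and $k_3=1/2$, this value is attained by a qutrit but cannot be approached by a qubit. Its root-mean-square bias is always at least $L/[\sqrt3\,d(d+2)]$.

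### C. Isotropic states

For entangled two-qubit isotropic states labeled by their negativity $\alpha\in[0,1]$, the optimal observable found in Ref. [1] has expectation $(4+k\alpha)/(8+k)$ and variance $(1-\alpha^2)k^2/(8+k)^2$. Hence
$$\beta=\frac{8\sigma}{8+k},\qquad V=\frac{2k^2}{3(8+k)^2}.$$
This family saturates (9) for every $k$. At $k=8$ it reaches $V=k/48$.

## VI. DISCUSSION

We have replaced both statements in (3) by bounds that hold for all $k$ and describe the dependence on the dimension. The upper bounds on $V$ and the lower bounds on $\beta$ use optimality only through (4). They therefore hold for any fixed measurement with $d$ outcomes whose values $x_j$ have been optimized. In particular, they apply with $d=2^m$ to a variational circuit followed by a measurement of $m$ qubits, whether or not the circuit is well trained. Lemma 2 does not use the distribution of the labels, so it also holds on a finite training set, with $\sigma^2$ the empirical variance of the labels.

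Our extremal families are diagonal, but pure states give the same values of $V_{\max}$ and $\beta_{\min}$. To see this, take a diagonal family with a diagonal optimal observable. Lyapunov's theorem says that a finite-dimensional nonatomic vector measure has a convex range [16]. Hence $[a,b]$ splits into $2^d$ sets, each carrying the fraction $2^{-d}$ of every integral $\int\sqrt{p_ip_j}\,w\,d\alpha$ with $w\in\{1,\alpha,f\}$. Use the states $\sum_j\pm\sqrt{p_j(\alpha)}\,|j\rangle$, with a different sign pattern on each set. The off-diagonal terms in (5) then cancel, so the same observable remains optimal.

Two questions remain open. For $k<k_d$, we know $V_{\max}$ only to within the factor $1-d^{-2}$. Outside the two regimes in (15), we know $\beta_{\min}$ only to within a constant factor.

## Appendix A: Proof of Lemma 3

Take $[a,b]=[0,1]$. By continuity we may assume $\mu>1$, and we put $s=1/\mu$. Project the $d$ eigenvalues onto $[0,1]$. The resulting points cut $[0,1]$ into $d-1$ inner intervals and two end intervals, some of which may have zero length.

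Let $[u,v]$ be an inner interval of length $h>0$. No eigenvalue lies in $(u,v)$, so $(X-u)(X-v)\geqslant0$. Hence $\operatorname{Var}(X|\alpha)\geqslant[(f-u)(v-f)]_+$. For $\alpha\in[u,v]$ at distance $w$ from the midpoint, the integrand of $V+\mu\beta^2$ is therefore at least
$$\min_z\Big\{\mu(z-\alpha)^2+[(z-u)(v-z)]_+\Big\}=\begin{cases}h^2/4-w^2/(1-s),&w\leqslant(1-s)h/2,\\(h/2-w)^2/s,&\text{otherwise.}\end{cases}$$
The integral of this expression over $[u,v]$ is $(2-s)h^3/12$.

Let the end intervals have lengths $e$ and $e'$. If $e>0$, all eigenvalues are at least $e$, so $f\geqslant e$. The same argument applies at the other end. The two intervals thus contribute at least
$$\frac{\mu(e^3+e'^3)}3\geqslant\frac{(2-s)(e+e')^3}{12},$$
where we used $\mu\geqslant2-1/\mu$.

The $d-1$ inner lengths and $e+e'$ are $d$ non-negative numbers with sum one. The sum of their cubes is at least $d^{-2}$, which proves (10). ∎

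## Appendix B: Proof of Proposition 1

Throughout this Appendix, $[a,b]=[-1,1]$.

### 1. Construction

Let $\theta=\pi/d$ and
$$y_j=\frac{\cos\big((j-\frac12)\theta\big)}{\cos(\theta/2)},\qquad j=0,\dots,d+1 .$$
Then $y_0=y_1=1$ and $y_d=y_{d+1}=-1$. Round $\alpha$ at random to one of its two neighbors among $y_1,\dots,y_d$, so that the result $Y=y_J$ has conditional mean $\alpha$. Given $J=j$, the label has the triangular density with support $[y_{j+1},y_{j-1}]$ and peak at $y_j$. Therefore
$$\mathbb E[\alpha|J=j]=\frac{y_{j-1}+y_j+y_{j+1}}3=\lambda_dy_j .$$

To decrease the parameter, keep $J$ with probability $\eta\in(0,1]$, and otherwise replace it by an independent copy. Call the result $J'$. Then $y_{J'}/\eta$ forms a linear pair with parameter $\eta^2\lambda_d$.

### 2. Notation for the converse

Suppose that a linear pair with $d$ outcomes has $\lambda>\lambda_d$. Since $\lambda<1$, we can write
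$$\lambda=\frac{1+2C}3,\qquad C=\cos\theta,\qquad0<\theta<\frac\pi d .$$
Put $R=1/\lambda$ and $A=1/\cos(\theta/2)$.

Because $\mathbb E[Y|\alpha]=\alpha$, some value of $Y$ is at least $1$ and some value is at most $-1$. At most $d-2$ values therefore lie in $(-1,1)$. Choose points
$$1=y_1>y_2>\dots>y_d=-1$$
that include all these values. Write $y_j=A\cos\psi_j$ with $\psi_j\in(0,\pi)$, so that $\psi_1=\theta/2$ and $\psi_d=\pi-\theta/2$. Define
$$h_i=y_i-y_{i+1},\qquad\delta_i=\psi_{i+1}-\psi_i,\qquad\Sigma_i=\psi_i+\psi_{i+1},\qquad D_j=\psi_j-\big(j-\tfrac12\big)\theta .$$
Then
$$D_1=0,\qquad D_d=\pi-d\theta>0,\qquad\delta_i-\theta=D_{i+1}-D_i .$$
We will show that a suitably weighted average of the steps $\delta_i$ is at most $\theta$, and that this contradicts $D_d>0$.

### 3. A dual inequality

For $2\leqslant j\leqslant d-1$, put
$$\ell_j=\frac{R+y_{j+1}}{R+y_{j-1}}<1,\qquad u_j=\frac{R-y_{j+1}}{R-y_{j-1}}>1 .$$

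**Lemma B1.** *Let $s_1,\dots,s_{d-1}>0$ satisfy $\ell_j\leqslant s_{j-1}/s_j\leqslant u_j$ for $2\leqslant j\leqslant d-1$. Then*
$$\sum_{i=1}^{d-1}s_ih_iQ_i\leqslant0,\qquad Q_i=A^2(C-\cos\delta_i)(C-\cos\Sigma_i). \tag{B1}$$

*Proof.* Let $\phi$ be continuous with slope $s_i$ on $[y_{i+1},y_i]$, and continue its first and last linear pieces to the whole line. Put $G_\alpha(y)=\phi(y)(y-R\alpha)$. By (6), $\mathbb E\,G_\alpha(Y)=0$.

Let $\hat G_\alpha$ be the piecewise linear interpolant of $G_\alpha$ at $y_1,\dots,y_d$, continued in the same way. Its slopes above and below an inner point $y_j$ are, respectively,
$$\phi(y_j)+s_{j-1}(y_{j-1}-R\alpha)\qquad\text{and}\qquad\phi(y_j)+s_j(y_{j+1}-R\alpha).$$
Their difference is affine in $\alpha$, and the hypothesis says that it is non-negative at $\alpha=\pm1$. So $\hat G_\alpha$ is convex for all $\alpha\in[-1,1]$.

On $[y_2,\infty)$, the function $G_\alpha$ is a convex quadratic that agrees with $\hat G_\alpha$ at $y_2$ and $y_1$. Hence $G_\alpha\geqslant\hat G_\alpha$ on $[1,\infty)$, and likewise on $(-\infty,-1]$. It follows that $G_\alpha(Y)\geqslant\hat G_\alpha(Y)$ almost surely. Jensen's inequality, applied conditionally on $\alpha$, gives
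$$\int_{-1}^1\hat G_\alpha(\alpha)\,d\alpha\leqslant0 .$$

For $\alpha\in[y_{i+1},y_i]$,
$$\hat G_\alpha(\alpha)=s_i(\alpha-y_{i+1})(y_i-\alpha)-(R-1)\,\alpha\,\phi(\alpha).$$
Using $\int_{-1}^1\alpha\phi\,d\alpha=\frac12\int_{-1}^1(1-\alpha^2)\phi'\,d\alpha$ and $R-1=2(1-C)/(1+2C)$, we obtain
$$\int_{-1}^1\hat G_\alpha(\alpha)\,d\alpha=\frac1{2(1+2C)}\sum_is_ih_i\Big[y_i^2+y_{i+1}^2-2Cy_iy_{i+1}-2(1-C)\Big].$$
The bracket equals $Q_i$. Indeed, $2(1-C)=A^2(1-C^2)$, and
$$\cos^2\psi_i+\cos^2\psi_{i+1}=1+\cos\delta_i\cos\Sigma_i,\qquad2\cos\psi_i\cos\psi_{i+1}=\cos\delta_i+\cos\Sigma_i .$$
This proves (B1). ∎

### 4. Choice of the slopes

Consider the slopes of the function $\cot\psi$ in the variable $y$,
$$r_i=\frac{\cot\psi_i-\cot\psi_{i+1}}{h_i}=\frac{\cos(\delta_i/2)}{A\sin\psi_i\sin\psi_{i+1}\sin(\Sigma_i/2)}>0, \tag{B2}$$
and put
$$\xi_i=\min\left\{1,\ \frac{\tan(\delta_i/2)}{\tan(\theta/2)}\right\}.$$

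**Lemma B2.** *For each $i$, we have $r_ih_iQ_i\geqslant4(1-C)\,\xi_i\,(\delta_i-\theta)$.*

*Proof.* We drop the index and put $e=C-\cos\delta$. Note that $rh=2\sin\delta/(\cos\delta-\cos\Sigma)$, that $0<\cos\delta-\cos\Sigma\leqslant1+\cos\delta$, and that $A^2(1+C)=2$. Therefore
$$rhQ=2A^2\sin\delta\left(e+\frac{e^2}{\cos\delta-\cos\Sigma}\right)\geqslant2A^2\sin\delta\;e\,\frac{1+C}{1+\cos\delta}=4g(\delta),$$
where
$$g(\delta)=\tan\frac\delta2\,(C-\cos\delta)=(1+C)\tan\frac\delta2-\sin\delta .$$
The function $g$ is convex on $[0,\pi)$, with $g(\theta)=0$ and $g'(\theta)=1-C$. This settles the case $\delta\geqslant\theta$.

For $\delta<\theta$, use $\cos\delta-C\leqslant(\theta-\delta)\sin\theta$, which holds because $\theta<\pi/2$, together with $\tan(\theta/2)\sin\theta=1-C$. ∎

The slopes $r_i$ may violate the hypothesis of Lemma B1 near the ends of the interval, so we correct them. Set $s_i=\chi_ir_i$ with $\chi_1=1$. Choose $\chi_j>0$ successively so that $s_{j-1}/s_j$ is the point of $[\ell_j,u_j]$ nearest to $r_{j-1}/r_j$. Lemmas B1 and B2 then give
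$$\sum_{i=1}^{d-1}\chi_i\,\xi_i\,(D_{i+1}-D_i)\leqslant0. \tag{B3}$$
The next lemma controls the corrections.

**Lemma B3.** *If $\chi_{j-1}<\chi_j$ and $D_j>0$, then $j=2$, $D_3<0$, and $\chi_1\geqslant\xi_2\chi_2$.*

*Proof.* The hypothesis requires $d\geqslant3$, so $\theta<\pi/3$. The inequality $\chi_{j-1}<\chi_j$ means that $r_{j-1}/r_j>u_j$.

*Step 1: the condition $r_{j-1}/r_j\leqslant u_j$ is monotone in the three angles.* Put $T_j=\tan(\psi_j/2)$ and $\kappa=(R-A)/(R+A)$. Then
$$r_i=\frac{(1+T_iT_{i+1})(1+T_i^2)(1+T_{i+1}^2)}{4A\,T_iT_{i+1}(T_i+T_{i+1})},\qquad R-y_j=(R+A)\,\frac{\kappa+T_j^2}{1+T_j^2}.$$
Write $(P,S,T)=(T_{j-1},T_j,T_{j+1})$. The condition becomes $F(P)\leqslant F(T)$, where
$$F(z)=\frac{(1+Sz)(\kappa+z^2)}{z(z+S)}.$$
Direct expansion gives
$$F(T)-F(P)=\frac{S(T-P)}{(P+S)(S+T)}\left[1+PS+ST+PT-\kappa\Big(1+\frac1{PS}+\frac1{ST}+\frac1{PT}\Big)\right].$$
The condition is thus equivalent to
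$$\kappa\leqslant\frac{1+PS+ST+PT}{1+\frac1{PS}+\frac1{ST}+\frac1{PT}},$$
and the right-hand side increases with each angle.

*Step 2: the condition holds for the angles $(\theta/2,\,3\theta/2,\,5\theta/2)$.* We mark quantities evaluated at these angles by a star. From (B2) and $y_3^*=4C^2-2C-1$ we get
$$\frac{r_1^*}{r_2^*}=\frac{\sin(5\theta/2)\sin2\theta}{\sin(\theta/2)\sin\theta}=2C(4C^2+2C-1),\qquad u_2^*=4C^2+4C+2 .$$
Hence
$$u_2^*-\frac{r_1^*}{r_2^*}=2+6C-8C^3=2(1-\cos3\theta)\geqslant0. \tag{B4}$$

We always have $\psi_{j-1}\geqslant\theta/2$. By Step 1, a violation at $j$ therefore requires $\psi_j<3\theta/2$ or $\psi_{j+1}<5\theta/2$. For $j\geqslant3$, either alternative gives $\psi_j<5\theta/2$ and hence $D_j<0$. So $j=2$, and $D_2>0$ forces $D_3<0$. Since $D_d>0$, we also have $d\geqslant4$ and $\theta<\pi/4$.

*Step 3: the size of the correction.* Now $3\theta/2<\psi_2<\psi_3<5\theta/2$. By (B2),
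$$\frac{\chi_1}{\chi_2}=\frac{u_2r_2}{r_1}=\frac{\cos(\delta_2/2)}{\cos(\delta_1/2)}\cdot\frac{\sin\frac{\psi_1+\psi_2}2}{\sin\frac{\psi_2+\psi_3}2}\cdot\frac{\sin\psi_1}{\sin\psi_3}\cdot\frac{R-y_3}{R-1}.$$
We compare this product with its starred value.

- The first factor is at least $1$, its starred value, because $\delta_2<\theta<\delta_1$.
- The second factor increases with $\psi_2$, as its logarithmic derivative shows. It is therefore at least $\sin\theta/\sin(\frac{3\theta}4+\frac{\psi_3}2)$. Since $2\theta<\pi/2$, this is at least the starred value $\sin\theta/\sin2\theta$.
- Since $y_3>y_3^*$ and $R>1$, we have $(R-y_3)/(R-y_3^*)\geqslant(1-y_3)/(1-y_3^*)$.

By (B4), the starred product is at least $1$. Consequently,
$$\frac{\chi_1}{\chi_2}\geqslant\frac{N(\psi_3)}{N(5\theta/2)},\qquad N(\psi)=\frac{\cos\psi_1-\cos\psi}{\sin\psi}=2\left[\cot\frac{\psi+\psi_1}2+\cot\frac{\psi-\psi_1}2\right]^{-1}.$$
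The function $N$ is increasing, and $\psi_3>3\theta/2+\delta_2$. Moreover,
$$\frac{2\tan(\delta/2)}{N(3\theta/2+\delta)}=\tan\frac\delta2\left[\cot\Big(\frac\delta2+\theta\Big)+\cot\Big(\frac\delta2+\frac\theta2\Big)\right]$$
increases for $0<\delta\leqslant\theta$. Indeed, for $\omega>0$ the logarithmic derivative of $\tan z\cot(z+\omega)$ is $2/\sin2z-2/\sin(2z+2\omega)$. It is non-negative when $2z+\omega\leqslant\pi/2$, and here $2z+\omega\leqslant2\theta$.

Comparing $\delta=\delta_2$ with $\delta=\theta$ gives
$$\frac{N(\psi_3)}{N(5\theta/2)}\geqslant\frac{\tan(\delta_2/2)}{\tan(\theta/2)}=\xi_2 ,$$
as required. ∎

The reflection $y\mapsto-y$ reverses the order of the sequences $r_i$ and $\xi_i$, and also that of $\chi_i$ up to a common factor. It replaces $D_j$ by $D_d-D_{d+1-j}$. Lemma B3 therefore has the following mirror image:
$$\chi_{j-1}>\chi_j,\quad D_j<D_d\quad\Longrightarrow\quad j=d-1,\quad D_{d-2}>D_d,\quad\chi_{d-1}\geqslant\xi_{d-2}\,\chi_{d-2}. \tag{B5}$$

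### 5. Conclusion

Summing by parts, we write the left-hand side of (B3) as
$$\chi_{d-1}D_d+\sum_{j=2}^{d-1}(\chi_{j-1}-\chi_j)D_j+\sum_{i=1}^{d-1}\chi_i(1-\xi_i)(D_i-D_{i+1}). \tag{B6}$$
Every term of the last sum is non-negative, because $\xi_i<1$ only if $D_{i+1}<D_i$. By Lemma B3 and (B5), a term of the middle sum can be negative in only two ways.

1. We have $j=2$ and $D_2>0>D_3$. The term is then at least $-\chi_2(1-\xi_2)|D_2|$.
2. We have $j=d-1$ and $D_{d-2}>0>D_{d-1}$. The term is then at least $-\chi_{d-2}(1-\xi_{d-2})|D_{d-1}|$.

In these cases the term of the last sum with $i=2$, respectively $i=d-2$, equals
$$\chi_i(1-\xi_i)|D_i|+\chi_i(1-\xi_i)|D_{i+1}| .$$
Its first part compensates case 1, and its second part compensates case 2. No part is used twice, even when $d=4$.

Thus (B6) is at least $\chi_{d-1}D_d>0$, which contradicts (B3). ∎

## Appendix C: Proof of Theorem 1

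**Part (i).** The upper bound follows from (8). For the lower bound, cut $[a,b]$ into $d$ equal cells with midpoints $m_j$. Let $M(\alpha)$ be the midpoint of the cell containing $\alpha$, so that $\|M-\alpha\|=\sigma/d$.

With probability $\eta=(1+k)^{-1/2}$, let $J$ be the index of this cell. Otherwise, let $J$ be uniformly random. For $X=m_J/(2\eta)$ we have
$$f=\frac M2,\qquad\mathbb E[\alpha|J]=\mathbb E[M|J]=\eta\,m_J .$$
Condition (4) reads $(1-\eta^2)/(2\eta)=k\eta/2$, which is true. By Lemma 1 and (8), the corresponding diagonal family has $V=k\sigma^2(1-d^{-2})/4$.

**Part (ii).** The inequality $k\geqslant k_d$ is equivalent to $1/(1+k)\leqslant\lambda_d$. If it holds, Proposition 1 gives a linear pair with $\lambda=1/(1+k)$. Then $u=1/2$ in (7), so $V=k\sigma^2/4$.

Conversely, suppose that $V_n\to k\sigma^2/4$ along a sequence of families on $\mathbb C^d$. By (8), $f_n\to\alpha/2$ in $L^2$. Condition (4) says that $X_n=\mathbb E[g_n|J_n]$, where
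$$g_n=k\alpha+(1-k)f_n\;\longrightarrow\;g=\frac{(1+k)\alpha}2\quad\text{in }L^2 .$$
Put $X_n'=\mathbb E[g|J_n]$, with the value zero on outcomes of probability zero. Then $\|X_n'-X_n\|\to0$, so $\mathbb E[X_n'|\alpha]\to\alpha/2$ in $L^2$.

The $d$ values of $X_n'$ are uniformly bounded. Pass to a subsequence along which they converge to numbers $x_j$ and the probabilities $p_j^{(n)}(\alpha)$ converge weakly in $L^2$ to $p_j(\alpha)$. The limits $p_j$ are non-negative, sum to one, and satisfy
$$\sum_jx_jp_j(\alpha)=\frac\alpha2,\qquad x_j\,\mathbb E\,p_j=\mathbb E[g\,p_j].$$
Hence $Y=2x_J$ forms a linear pair with $\lambda=1/(1+k)$. Proposition 1 gives $k\geqslant k_d$.

**Part (iii).** We may assume $\|X\|>0$, since otherwise $V=0$. Apply Lemma 3 with $\mu=1$ to $tH$ and minimize over real $t$. This gives
$$(\mathbb E[\alpha X])^2\leqslant(1-d^{-2})\,\sigma^2\|X\|^2 .$$
By (8), $\mathbb E[\alpha X]=\|f\|^2+V/k=\|X\|^2+(1-k)V/k$. The square of this sum is at least $4\|X\|^2(1-k)V/k$. Combining the two inequalities proves (iii). ∎

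## Appendix D: Proof of Theorem 2

Take $[a,b]=[0,1]$, so that $\sigma=1/(2\sqrt3)$. Let $\Phi:(0,1)\to\mathbb R$ be the quantile function of the probability density
$$q(z)=\frac8{3\pi}\,(1+z^2)^{-3}.$$
From $\int(1+z^2)^{-2}dz=\pi/2$ and $\int(1+z^2)^{-3}dz=3\pi/8$ we get
$$\|\Phi\|^2=\frac13,\qquad\left(\int_0^1(\Phi')^{1/3}d\alpha\right)^3=\left(\int q^{2/3}dz\right)^3=\frac{8\pi}9. \tag{D1}$$

### 1. Asymptotic lower bound

Let $\phi:\mathbb R\to\mathbb R$ be non-decreasing with Lipschitz constant $\ell$, and suppose that $K=\big(\int_0^1(\phi')^{1/3}\big)^3>0$. The eigenvalues of an optimal observable cut $[0,1]$ into at most $d+1$ intervals $I_i$. Let $h_i$ be their lengths, and let $s_i$ be the mean of $\phi'$ on $I_i$. Jensen's inequality and the power mean inequality give
$$S:=\sum_is_ih_i^3\geqslant\frac{\big(\sum_is_i^{1/3}h_i\big)^3}{(d+1)^2}\geqslant\frac K{(d+1)^2}. \tag{D2}$$

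For $\alpha\in I_i=[u,v]$, we claim that
$$\mathbb E[\phi(X)(X-f)\,|\,\alpha]\geqslant s_i\,[(f-u)(v-f)]_+. \tag{D3}$$
The left-hand side is non-negative because $\phi$ is monotone, so we may assume $u<f<v$. Subtract the constant $\phi(u)$ from $\phi(X)$, which does not change the left-hand side. Since $X\notin(u,v)$, the left-hand side is at least $s_ih_i\,\mathbb E[(X-f)_+|\alpha]$. With $p=\Pr(X\geqslant v\,|\,\alpha)$,
$$\mathbb E[(X-f)_+|\alpha]=\mathbb E[(f-X)_+|\alpha]\geqslant\max\{p(v-f),\,(1-p)(f-u)\}\geqslant\frac{(f-u)(v-f)}{h_i}.$$
This proves (D3).

The function $z\mapsto[(z-u)(v-z)]_+$ is $h_i$-Lipschitz. The right-hand side of (D3) is therefore at least $s_i\big[(\alpha-u)(v-\alpha)-h_i|f-\alpha|\big]$. Integrating and using the Cauchy–Schwarz inequality, we find
$$\mathbb E[\phi(X)(X-f)]\geqslant\frac S6-\beta\sqrt{\ell S}.$$
By (4), the same expectation is at most $k\beta\|\phi(X)\|$. Hence
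$$\frac S6-\beta\sqrt{\ell S}\leqslant k\beta\left(\|\phi(\alpha)\|+\ell\sqrt{V+\beta^2}\right). \tag{D4}$$

Now let $d\to\infty$ and $kd\to\infty$ along any sequence of families. It suffices to consider subsequences on which $kd^2\beta$ is bounded. On such a subsequence $d\beta\to0$, so $\beta/\sqrt S\to0$ by (D2). Also $V\leqslant k\sigma\beta\to0$ by (9). Thus (D2) and (D4) give
$$\liminf\,kd^2\beta\geqslant\frac K{6\|\phi(\alpha)\|}.$$

Take $\phi$ to be $\Phi$ clipped to $[-B,B]$ and continued by constants outside $(0,1)$. This function is Lipschitz. As $B\to\infty$, (D1) shows that the right-hand side tends to $\frac{8\pi}9\cdot\frac{\sqrt3}6=\frac{8\pi}9\sigma$.

### 2. Upper bounds

For the first upper bound in (14), let $X=M(\alpha)$ be the cell midpoint from Appendix C. Both sides of (4) vanish, and $\beta=\sigma/d$.

For the second, define
$$v(\alpha)=-\int_0^\alpha\Phi=\frac2{3\pi}\big(1+\Phi(\alpha)^2\big)^{-2}$$
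on $(0,1)$, and set $v=0$ elsewhere. This function is continuous, is concave on $[0,1]$, and is positive on $(0,1)$. It satisfies
$$\left(\int_0^1v^{-1/2}d\alpha\right)^2=\frac{8\pi}3. \tag{D5}$$

*The grid.* Fix $\epsilon>0$ and $y\in[0,1)$. By concavity, $v(y+ht)/h$ is non-increasing in $h>0$ for each $t\geqslant0$. Hence $h^{-3}\int_y^{y+h}v$ decreases strictly from $\infty$ to $0$. There is thus a unique $h>0$ with
$$\frac{h^3}6=\epsilon\int_y^{y+h}v. \tag{D6}$$
Put $N_\epsilon(y)=y+h$, and $N_\epsilon(y)=y$ for $y\geqslant1$. This map is continuous in $(y,\epsilon)$. Continuity at $y=1$ follows from $h^3\leqslant6\epsilon\int_y^1v$.

Let $\bar v$ be the mean of $v$ over a step $[y,y+h]\subset[0,1]$. By (D6) and Jensen's inequality,
$$1=\frac h{\sqrt{6\epsilon\bar v}}\leqslant\int_y^{y+h}(6\epsilon v)^{-1/2}d\alpha .$$
For
$$\epsilon_*=\frac{4\pi}{9(d-1)^2},$$
Eq. (D5) gives $\int_0^1(6\epsilon_*v)^{-1/2}=d-1$. So $d-1$ steps starting from $0$ cannot end below $1$, that is, $N_{\epsilon_*}^{\,d-1}(0)\geqslant1$. On the other hand, $N_\epsilon^{\,d-1}(0)\to0$ as $\epsilon\to0$. Hence $N_\epsilon^{\,d-1}(0)=1$ for some $\epsilon\leqslant\epsilon_*$.

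We obtain a grid $0=y_1<\dots<y_m=1$ with $m\leqslant d$. Its steps $h_j=y_{j+1}-y_j$ satisfy $h_j^2/6=\epsilon\bar v_j$, where $\bar v_j$ is the mean of $v$ on $[y_j,y_{j+1}]$.

*The family.* Round $\alpha$ to a neighboring grid point $Y=y_J$ so that $\mathbb E[Y|\alpha]=\alpha$. The probabilities $p_j(\alpha)$ are the piecewise linear hat functions of the grid. Put $h_0=h_m=\bar v_0=\bar v_m=0$. Since $v(0)=v(1)=0$, integration by parts gives
$$\int_0^1p_j\,(y_j-\alpha)\,d\alpha=\frac{h_{j-1}^2-h_j^2}6=\epsilon(\bar v_{j-1}-\bar v_j)=\epsilon\int_0^1p_j'\,v\,d\alpha=\epsilon\int_0^1p_j\,\Phi\,d\alpha .$$
In other words,
$$\mathbb E[Z(Y-\alpha)]=\epsilon\,\mathbb E[Z\,\Phi(\alpha)]\quad\text{for every function }Z\text{ of }J. \tag{D7}$$

Let $X$ be the outcome of a diagonal optimal observable for the family $\sum_jp_j(\alpha)|j\rangle\langle j|$. Put $Z=X-Y$ and $e=\mathbb E[Z|\alpha]=f-\alpha$. Then $X-f=(Y-\alpha)+(Z-e)$, and (4), (D7), and (D1) give
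$$-k\beta^2=\mathbb E[Z(X-f)]=\epsilon\,\mathbb E[e\,\Phi]+\|Z-e\|^2\geqslant-\frac{\epsilon\beta}{\sqrt3}.$$
Therefore
$$\beta\leqslant\frac{\epsilon_*}{\sqrt3\,k}=\frac{8\pi}9\,\frac\sigma{k(d-1)^2}.$$
This completes the proof of (14). Together with the asymptotic lower bound above, it proves (15). ∎
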